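# Sums of Squares over the Gradient Ideal: No Degree Bound in Three Variables, No Algorithm in General

Claude

*Autonomous unpublished manuscript*

**Abstract**

Demmel, Nie and Sturmfels proved that a nonnegative polynomial is a sum of squares (SOS) modulo its gradient ideal if that ideal is radical, or if the polynomial is strictly positive. We show that the remaining case admits no effective theory. Among polynomials which have such a representation, the degree of the squares can be bounded in terms of the degree $d$ and the number of variables $n$ if and only if $n\le 2$. An explicit pencil $f_\varepsilon$ of nonnegative polynomials of degree 24 in three variables has a representation for every $\varepsilon>0$, but needs squares of degree above $\varepsilon^{-1/7}$ for small $\varepsilon$. For some fixed $n$ and $d$, it is undecidable whether a nonnegative integer polynomial has a representation with real coefficients. In fact, every recursively enumerable subset of $\mathbb N$ is the set of parameters at which some one-parameter family of nonnegative polynomials has one. Unboundedness and undecidability carry over to KKT ideals of linear objectives with quadratic equality constraints.

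**Key Words:** Polynomials, global optimization, sum of squares (SOS), gradient ideal, degree bounds, vector fields, Hilbert's tenth problem.

## 1. Introduction

Let $f\in\mathbb R[x]=\mathbb R[x_1,\dots,x_n]$ have degree at most $d$. Its *gradient ideal* is $\mathcal I_{grad}(f)=\langle \partial f/\partial x_1,\dots,\partial f/\partial x_n\rangle$. A *gradient certificate* for $f$ is an identity of real polynomials

$$f=\sum_i q_i^2+\sum_{j=1}^n\phi_j\frac{\partial f}{\partial x_j}.\tag{1.1}$$

Let $\delta(f)$ be the least $N$ for which (1.1) holds with all $\deg q_i\le N$, and put $\delta(f)=\infty$ if there is no certificate. The degrees of the $\phi_j$ are not restricted.

Demmel, Nie and Sturmfels [6, Theorems 3.1 and 3.5] proved that $\delta(f)$ is finite in two cases: when $f$ is positive at its real critical points, and when $f$ is nonnegative at those points and $\mathcal I_{grad}(f)$ is radical. To compute an attained minimum $f^*$, they maximize $\gamma$ subject to $f-\gamma$ having a certificate whose terms have degree at most $2N$. Write $f^*_{N,grad}$ for the supremum. The value $\gamma=f^*$ is feasible only if $N\ge\delta(f-f^*)$. An example of Scheiderer [6, Example 3.4] shows that it may be infeasible for all $N$.

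Two questions arise. Can radicality be replaced by a checkable condition which is necessary and sufficient? And when a certificate exists, how large must it be?

Later work gives positive results under additional hypotheses. Marshall [14] obtained certificates and degree bounds from Hessian conditions at the minimizers. Nie [17] showed that the supremum $f^*_{N,grad}$ equals an attained minimum for large $N$, without radicality. Hua and Qu [9] proved $\delta(f-f^*)\le\max(n(d-2),\lceil d/2\rceil)$ when the gradient equations have no solutions at infinity and the complex critical points with value $f^*$ are nondegenerate. Magron, Safey El Din and Vu [13] bounded the bit size of rational certificates for zero-dimensional radical gradient ideals.

For SOS representations under general constraints, degree bounds are known to fail, by work of Stengle [20] and Scheiderer [19]. See [21] for recent rates and [2] for the membership problem in one variable. In those negative results the constraints are chosen independently of the polynomial, and the usual hard instances have the form $g+\varepsilon$. Neither device is available in (1.1). The ideal is determined by $f$, and the polynomials $f-f^*+\varepsilon$ have certificates of uniformly bounded degree.

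This paper answers both questions.

**Theorem 1.1** *For $n\le2$, every finite value of $\delta(f)$ is bounded by a computable function of $d$. For $n\ge3$ and $d\ge24$, the finite values of $\delta(f)$ are unbounded, even among polynomials which are nonnegative on $\mathbb R^n$.*

**Theorem 1.2** *There are integers $n$ and $d$ with the following property. For every recursively enumerable set $S\subseteq\mathbb N$ there is a polynomial $f_a(x)\in\mathbb Z[a,x_1,\dots,x_n]$ of degree at most $d$ such that, for all $a\in\mathbb R$, the minimum of $f_a$ over $\mathbb R^n$ is $0$ and*

$$f_a\text{ is SOS modulo }\mathcal I_{grad}(f_a)\iff a\in S.$$

Thus no decidable hypothesis turns the representation theorem of [6] into an equivalence. Both negative results come from reading (1.1) as a condition on the vector field $\sum\phi_j\,\partial/\partial x_j$, and then controlling that field through the real zeros of $f$.

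Section 2 collects the results we quote. Section 3 proves the degree bound in two variables, and Section 4 shows that it fails in three. Theorem 1.2 is proved in Section 5. Section 6 treats equality constraints, and Section 7 lists what remains open.

## 2. Tools from Algebra, Analysis and Logic

We write $\Sigma$ for the cone of SOS polynomials in the variables at hand, and $\mathbb N=\{0,1,2,\dots\}$. The complex and real zero sets of an ideal $I$ are $V(I)$ and $V^{\mathbb R}(I)$.

**Theorem 2.1 (Effective bounds, [8, 10, 12, 16])** *There is a computable function $\beta=\beta(n,D)$ such that the following holds whenever $g\in\mathbb R[x]$ and the generators of $I=\langle g_1,\dots,g_s\rangle$ have degree at most $D$.*

(i) *If $g\in I$, then $g=\sum\phi_ig_i$ with $\deg\phi_i\le\beta$.*

(ii) *If $g$ vanishes on $V(I)$, then $g^\beta\in I$.*

(iii) *If $g$ vanishes on $V^{\mathbb R}(I)$, then $g^{2k}+\sigma\in I$ for some $k\le\beta$ and some $\sigma\in\Sigma$ of degree at most $\beta$.*

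(iv) *Both $V(I)$ and $V^{\mathbb R}(I)$ have at most $\beta$ connected components.*

By (i), a bound on $\delta(f)$ gives a bound on the multipliers in (1.1). Hence, for given $N$, the condition $\delta(f)\le N$ is semialgebraic in the coefficients of $f$. For rational $f$ it is decidable, by Tarski's theorem.

**Theorem 2.2 (see [5])** *A symmetric matrix over $\mathbb R[t]$ which is positive semidefinite for every real $t$ equals $U^TU$ for some rectangular matrix $U$ over $\mathbb R[t]$.*

**Theorem 2.3 (Bernstein, see [4])** *For each $j$ there is a constant $C_j$ such that every $p\in\mathbb R[t]$ of degree at most $N$ satisfies*

$$\max_{|t|\le 2^{-j}T}|p^{(j)}(t)|\le C_j\,(N/T)^j\max_{|t|\le T}|p(t)|\qquad(T>0).$$

Taking inner products with unit vectors extends this to vectors of polynomials with the Euclidean norm, with the same constant.

**Theorem 2.4 (Davis, Putnam, Robinson, Matiyasevich, see [15])** *There are integers $k,r$ such that every recursively enumerable $S\subseteq\mathbb N$ has the form*

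$$S=\{a\in\mathbb R:\ D(a,\nu)=0\text{ for some }\nu\in\mathbb N^k\}\tag{2.1}$$

*for an integer polynomial $D$ of degree at most $r$.*

The uniformity of $k$ and $r$ comes from a universal Diophantine equation. The usual statement has $a\in\mathbb N$. To allow real $a$, replace $D$ by $(a-\nu_0)^2+D(\nu_0,\nu)^2$.

Finally, we use the shifted Motzkin polynomial

$$M(s,t)=s^4t^2+s^2t^4-3s^2t^2+2.$$

The arithmetic-geometric mean inequality gives $M\ge1$. It is not SOS: the polynomials being squared could involve only $1,st,s^2t,st^2$, which would make the coefficient of $s^2t^2$ nonnegative.

## 3. Degree Bounds over the Gradient Ideal

The first two cases below are the theorems of [6] with degrees recorded, and bounds of this kind are known (compare [14, 17]). The third case is the positive half of Theorem 1.1.

**Theorem 3.1** *Let $f$ have degree at most $d$ and be nonnegative at its real critical points. Then $\delta(f)$ is bounded by a computable function of $n$ and $d$ in each of the following cases:*

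(i) *$\mathcal I_{grad}(f)$ is radical;*

(ii) *$f$ is positive at its real critical points;*

(iii) *$n\le2$ and $\delta(f)<\infty$.*

**Proof** In this proof, "bounded" means bounded by a computable function of $n$ and $d$. Put $I=\mathcal I_{grad}(f)$. We may assume $f\neq0$.

A polynomial has finitely many complex critical values. So $f$ is constant on each connected component of $V(I)$, and the number of critical values is bounded. By Theorem 2.1(ii),

$$f^m\,u_-(f)\,u_+(f)\in I,$$

where $m\ge1$ and the degrees of $u_\pm\in\mathbb R[T]$ are bounded, all roots of $u_-$ are negative reals, and $u_+$ has no root in $(-\infty,0]$. In case (i) we can take $m=1$. Set

$$I_0=I+\langle f^m\rangle,\qquad I_\pm=I+\langle u_\pm(f)\rangle.$$

Let $e_0,e_-,e_+\in\mathbb R[T]$ be the Chinese remainder idempotents for the coprime factors $T^m,u_-,u_+$. If $f\equiv\sigma_j$ modulo $I_j$ for each $j$, then $f\equiv\sum_je_j(f)^2\sigma_j$ modulo $I$. It therefore suffices to find $\sigma_j\in\Sigma$ of bounded degree for each $j$.

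Hermite interpolation of the principal square root shows that $T$ is a square in $\mathbb R[T]/\langle u_+\rangle$. This gives $\sigma_+$. The ideal $I_-$ has no real zero, so $-1$ is congruent modulo $I_-$ to an SOS of bounded degree, by Theorem 2.1(iii). The identity

$$g=\Big(\frac{g+1}2\Big)^2-\Big(\frac{g-1}2\Big)^2\tag{3.1}$$

then gives $\sigma_-$. In case (ii) the same argument gives $\sigma_0$. In case (i) take $\sigma_0=0$.

Now consider case (iii). By adding a dummy variable we may assume $n=2$. Let $p$ range, up to scalars, over the irreducible polynomials which have infinitely many real zeros and divide all three generators of $I_0$. Let $p^{k_p}$ be the highest power dividing all three, and put

$$g=\prod_p p^{k_p},\qquad \tilde g=\prod_p p^{\lceil k_p/2\rceil},\qquad I_0=g\cdot J.$$

Then $V^{\mathbb R}(J)$ is finite and $\tilde g^2J\subseteq I_0$. Each $p$ divides $f^m$, hence $f$. If it does so with multiplicity $j$, then it divides some partial derivative of $f$ with multiplicity exactly $j-1$. Thus $k_p<j$, and $g$ divides $f$.

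Take any certificate (1.1). Then $g$ divides $\sum q_i^2$. Each $q_i$ vanishes at the infinitely many real zeros of $p$, so it is divisible by $p$. Repeating this argument gives $q_i=\tilde g\,r_i$ with polynomials $r_i$.

By Theorem 2.1(iv), there are monic univariate polynomials $a_1(x_1)$ and $a_2(x_2)$ of bounded degree which vanish on $V^{\mathbb R}(J)$. By Theorem 2.1(iii), they have even powers $b_1,b_2$ with $-b_j\equiv\tau_j$ modulo $J$, where $\tau_j\in\Sigma$ and all degrees are bounded. Let $\bar r_i$ be the remainder of $r_i$ on division by $b_1$ and $b_2$. The polynomial $f-\tilde g^2\sum\bar r_i^2$ has bounded degree and lies in $I_0+\langle\tilde g^2b_1,\tilde g^2b_2\rangle$. By Theorem 2.1(i),

$$f\equiv\tilde g^2\Big(\sum_i\bar r_i^2+\alpha_1b_1+\alpha_2b_2\Big)\pmod{I_0}$$

with $\alpha_1,\alpha_2$ of bounded degree. Apply (3.1) to each $\alpha_j$ and replace $-b_j$ by $\tau_j$. The right side becomes the required $\sigma_0$. $\square$

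**Remark:** Apply case (ii) to $f-f^*+\varepsilon$ for all $\varepsilon>0$. It follows that a single order $N=N(n,d)$ gives $f^*_{N,grad}=f^*$ for every $f$ which attains its infimum. The negative results below concern the existence and size of a certificate at $\gamma=f^*$ itself.

## 4. Polynomials in Three Variables

Let $z=(z_1,z_2)$, and consider four lines and a parabola through the origin:

$$h(z)=z_1z_2(z_1-z_2)(z_1+z_2)(z_2-2z_1-z_1^2).$$

Define

$$F_\varepsilon(s,t)=(s-t)^2M(s,t)+\varepsilon(1+s^6)(1+t^6),$$

$$f_\varepsilon(z_1,z_2,t)=h(z)^2\,z_2^6\,F_\varepsilon(z_1/z_2,\,t).\tag{4.1}$$

For $\varepsilon>0$, the polynomial $f_\varepsilon$ has degree 24 and minimum $0$.

**Theorem 4.1** *We have $\delta(f_\varepsilon)<\infty$ for every $\varepsilon>0$, and $\delta(f_\varepsilon)>\varepsilon^{-1/7}$ for all sufficiently small $\varepsilon>0$.*

Dummy variables do not change $\delta$, so this completes Theorem 1.1.

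### 4.1. Certificates as Vector Fields

A *vector field* is a derivation $\Xi=\sum\phi_j\,\partial/\partial x_j$ with polynomial coefficients. Identity (1.1) says that $f-\Xi f\in\Sigma$. Call $\ell$ a *graph polynomial* if it equals one of the variables minus a polynomial in the others. The five factors of $h$ are of this kind.

**Lemma 4.2** *Let $\ell$ be a graph polynomial.*

(i) *If $\ell$ divides $\sum q_i^2$, then it divides every $q_i$.*

(ii) *Let $g\ne0$ be nonnegative and divisible by $\ell$. If $g-\Xi g$ is nonnegative, then $\Xi\ell$ vanishes on $\{\ell=0\}$.*

**Proof** The real graph $\{\ell=0\}$ is a copy of an affine space, and a polynomial vanishes on it exactly when it is divisible by $\ell$. This gives (i). For (ii), write $g=\ell^jg_1$ with $\ell\nmid g_1$. The exponent $j\geq 1$ is even, because $g\ge0$. We have

$$g-\Xi g=\ell^{j-1}\big(\ell\,(g_1-\Xi g_1)-j\,g_1\,\Xi\ell\big).$$

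The factor $\ell^{j-1}$ changes sign across the graph, so $g_1\,\Xi\ell$ vanishes there. Since $g_1$ restricts to a nonzero polynomial on the graph, the claim follows. $\square$

The next lemma is a strong form of the statement that the singularity of $h$ is not quasi-homogeneous. The link between quasi-homogeneity and vector fields goes back to Saito [18].

**Lemma 4.3** *Let $\zeta=\zeta_1\,\partial/\partial z_1+\zeta_2\,\partial/\partial z_2$ be a vector field on $\mathbb R^2$ such that $\zeta\ell$ vanishes on $\{\ell=0\}$ for each of the five factors $\ell$ of $h$. Then $\zeta_1$ and $\zeta_2$ have no constant or linear terms.*

**Proof** The polynomial $z_1\zeta_2-z_2\zeta_1$ vanishes on the four lines, so it has no terms of degree below four. Therefore

$$(\zeta_1,\zeta_2)=(\lambda+\mu(z))\,(z_1,z_2)+O(|z|^3)$$

for a constant $\lambda$ and a linear form $\mu$. For $\pi=z_2-2z_1-z_1^2$ we obtain $\zeta\pi=(\lambda+\mu)(\pi-z_1^2)+O(|z|^3)$. On the parabola $\pi=0$ this equals $-\lambda z_1^2+O(|z_1|^3)$. Hence $\lambda=0$. $\square$

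We can now pass from gradient certificates to certificates in which one variable $s$ is neither differentiated nor allowed in the multipliers.

**Proposition 4.4** *Let $X$ be a list of variables, and let $F\in\mathbb R[s,X]$ be nonzero, nonnegative and of degree at most $2m$ in $s$. Put*

$$\widehat F=z_2^{2m}F(z_1/z_2,X),\qquad f=h(z)^2\,\widehat F.$$

*Then $f$ has a gradient certificate if and only if there is a vector field $\xi=\sum\xi_j(X)\,\partial/\partial X_j$ with $F-\xi F\in\Sigma$. In that case $\xi$ can be chosen so that $F-\xi F$ is a sum of squares of polynomials of degree at most $\delta(f)$.*

**Proof** If $F-\xi F\in\Sigma$, then homogenizing shows that $f-\xi f=h^2(\widehat F-\xi\widehat F)\in\Sigma$.

Conversely, let $f-\Xi f=\sum q_i^2$ with $\deg q_i\le\delta(f)$. By Lemma 4.2(ii), and Lemma 4.3 applied for each value of $X$, the $z$-components of $\Xi$ lie in $\langle z_1,z_2\rangle^2$. Let $\xi$ consist of the $X$-components of $\Xi$, evaluated at $z=0$.

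Grade all polynomials by degree in $z$. The lowest part of $h$ is $h_5=z_1z_2(z_1^2-z_2^2)(z_2-2z_1)$. Hence $f-\Xi f$ has no terms of degree below $10+2m$, and its part of that degree is $h_5^2(\widehat F-\xi\widehat F)$. Lowest parts cannot cancel in a sum of squares. So the $q_i$ have no terms of degree below $5+m$, and their parts $\bar q_i$ of that degree satisfy

$$h_5^2\,(\widehat F-\xi\widehat F)=\sum_i\bar q_i^{\,2}.$$

By Lemma 4.2(i), $h_5$ divides each $\bar q_i$. Cancel $h_5^2$ and set $z=(s,1)$. $\square$

### 4.2. Proof of Theorem 4.1

Write $F=F_\varepsilon$ and $F_t=\partial F/\partial t$. By Proposition 4.4, we must study identities

$$F-\phi(t)\,F_t=|r(s,t)|^2,\tag{4.2}$$

where $r$ is a vector of polynomials. Its entries necessarily have degree at most 3 in $s$.

**Existence.** We use a perturbation of high degree, in the spirit of [11]. A *Gram matrix* of a polynomial $p(s)$ of degree at most 6 is a symmetric matrix $G$ with $p=v^TGv$, where $v=(1,s,s^2,s^3)^T$. If $p$ is positive and has degree exactly 6, then $p-c\,v^Tv$ is nonnegative, hence SOS, for small $c>0$. So $p$ has a positive definite Gram matrix.

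Fix $\varepsilon>0$. The polynomial $tF_t$ has degree 6 in $t$, with leading coefficient $6(s^2+\varepsilon(1+s^6))$. It therefore has a polynomial Gram matrix $G_1(t)$ of degree 6 with positive definite leading coefficient. Choose $R>0$ such that $G_1(t)\succeq\mathrm{Id}$ for $|t|\ge R$.

For each $t$, the polynomial $F(\cdot,t)$ has a positive definite Gram matrix. By a partition of unity, this matrix can be chosen continuously on $[-3R,3R]$. It differs from any fixed polynomial Gram matrix of $F$ by a continuous function with values in the linear space $\{G:v^TGv\equiv0\}$. Approximating this function by a polynomial, we obtain a polynomial Gram matrix $G_0(t)$ of $F$ which is positive definite on $[-3R,3R]$.

For large $k$, the matrix $G_0(t)+(t/2R)^{2k}G_1(t)$ is positive definite for all real $t$:

- on $|t|\le R$, the second term tends to zero uniformly;
- on $R\le|t|\le3R$, both terms are positive definite;
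- on $|t|\ge3R$, the factor $(t/2R)^{2k}$ exceeds $\|G_0(t)\|$.

Theorem 2.2 now gives (4.2) with $\phi=-t\,(t/2R)^{2k}$.

**Lower bound.** As in [20], we use an inequality for derivatives of polynomials. Suppose that $\delta(f_\varepsilon)\le\varepsilon^{-1/7}$ along a sequence $\varepsilon\to0$. Put $T=\varepsilon^{-1/6}$. Then (4.2) holds with $\deg r\le T^{6/7}$. Below, $c$, $C$ and all implied constants are positive and absolute.

We first show that $\phi$ is small on $[-T,T]$. Let $|t|\le T$ and $\tau=1+|t|$. Consider the two points $s=t+\theta$ with $\theta=\pm\sqrt\varepsilon\,\tau^3$, so that $|\theta|\le8$. Since $M\ge1$, and $M(t+\theta,t)/t^6\to2$ uniformly for $|\theta|\le8$ as $|t|\to\infty$, we have $c\tau^6\le M\le C\tau^6$ at these points. Thus

$$F\le C\varepsilon\tau^{12},\qquad F_t=-2\theta M+O(\varepsilon\tau^{11}),\qquad|2\theta M|\ge c\sqrt\varepsilon\,\tau^9.$$

The ratio of the error term to the main term is $O(\sqrt\varepsilon\,\tau^2)=O(\varepsilon^{1/6})$. For small $\varepsilon$, the values of $F_t$ at the two points therefore have opposite signs and absolute value at least $c\sqrt\varepsilon\,\tau^9$. By (4.2), $\phi(t)F_t\le F$ at both. Consequently

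$$|\phi(t)|\le C\sqrt\varepsilon\,\tau^3\le C\varepsilon^{1/6}\tau\qquad(|t|\le T).$$

Now let $|s|\le1$. Then $|F_t|\le C\tau^5$, and (4.2) yields

$$|r(s,t)|^2=(s-t)^2M(s,t)+O(\varepsilon^{1/6}\tau^6)\qquad(|s|\le1,\ |t|\le T).\tag{4.3}$$

In particular, $|r|\le CT^3$ on this rectangle. By Theorem 2.3, on the square $[-1,1]^2$ we have

$$\Big|\frac{\partial^{22}r}{\partial t^{22}}\Big|\le C\,T^{-22/7}\,T^3\longrightarrow0.$$

Let $\tilde r$ be obtained from $r$ by deleting all terms of degree above 21 in $t$. By Taylor's theorem and (4.3), $|\tilde r|^2$ converges uniformly on the square to $(s-t)^2M$. The cone of SOS polynomials of degree at most 48 is closed, so $(s-t)^2M\in\Sigma$. Lemma 4.2(i) then gives $M\in\Sigma$, a contradiction. $\square$

## 5. Undecidability

This section proves Theorem 1.2. We first show that any finite system of certain conditions on a vector field can be expressed by one gradient certificate. We then write down such a system for a Diophantine equation.

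### 5.1. Systems of Conditions on a Vector Field

**Proposition 5.1** *Let $b_1,\dots,b_p,c_1,\dots,c_q\in\mathbb R[X]$, where the $c_i$ are nonnegative and not all zero. Put*

$$F=\prod_{j=1}^p(s-b_j)^2\cdot C,\qquad C=\sum_{i=1}^qc_i\prod_{l\ne i}(s-l)^2,$$

*where $l$ ranges over $1,\dots,q$, and let $f=h^2\widehat F$ with $m=p+q-1$. Then $f$ has minimum $0$. It has a gradient certificate if and only if some vector field $\xi$ in the variables $X$ satisfies*

$$\xi b_j=0\ \text{ for all }j,\qquad c_i-\xi c_i\in\Sigma\ \text{ for all }i.\tag{5.1}$$

**Proof** Clearly $f\ge0$, and $f$ vanishes at $z=0$. By Proposition 4.4, it suffices to show that (5.1) is equivalent to $F-\xi F\in\Sigma$. If all $\xi b_j$ vanish, then

$$F-\xi F=\prod_j(s-b_j)^2\cdot(C-\xi C).\tag{5.2}$$

Hence (5.1) implies $F-\xi F\in\Sigma$.

Conversely, suppose $F-\xi F\in\Sigma$. By Lemma 4.2(ii), $\xi b_j$ vanishes on the graph $s=b_j$. It does not involve $s$, so it is zero. Now (5.2) and repeated use of Lemma 4.2(i) give $C-\xi C\in\Sigma$. Setting $s=i$ gives $c_i-\xi c_i\in\Sigma$. $\square$

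### 5.2. Encoding a Diophantine Equation

Two classical ideas enter the construction. The operator $D(a,x_1\partial_1,\dots,x_k\partial_k)$ multiplies $x^\nu$ by $D(a,\nu)$, so it annihilates a nonzero power series exactly when $a\in S$; see Adler [1] and Denef and Lipshitz [7]. Also, derivatives can be expressed by linear equations whose unknowns depend on prescribed subsets of the variables, as in Becker [3]. We enforce such dependence by making the unknowns bounded on cylinders. For this we use a known example of a positive polynomial without critical points.

**Lemma 5.2** *Let $\rho(w)=w_1^2+(1+w_1+w_1^2w_2)^2$. There is a vector field $\eta$ in the variables $w_1,w_2$ with $\eta\rho=1$.*

**Proof** Put $P=1+w_1+w_1^2w_2$. The partial derivatives of $\rho$ are $2w_1+2P(1+2w_1w_2)$ and $2w_1^2P$. At a common complex zero, either $w_1=0$, or $P=0$ and then again $w_1=0$. But $w_1=0$ makes the first derivative equal to 2. So there is no common zero, and the Nullstellensatz applies. $\square$

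Let $D$ be as in (2.1). Expand it in products of binomial coefficients:

$$D(a,\nu)=\sum_{|\alpha|\le r}d_\alpha(a)\binom\nu\alpha,\qquad d_\alpha\in\mathbb Z[a],\quad\alpha\in\mathbb N^k.$$

The list $X$ consists of three $k$-tuples $x,y,l$, two pairs $w,w'$, and single variables $e$, $u$ and $v_\alpha$ for $|\alpha|\le r+1$. Put

$$K=8|x|^2+\rho(w)-1,\qquad K'=8|y|^2+\rho(w')-1,\qquad A=4^{r+1}+1.$$

The polynomials $b_j$ are $x_1,\dots,x_k,y_1,\dots,y_k$ together with

$$u-\sum_{|\alpha|\le r+1}v_\alpha(y-x)^\alpha,\qquad\sum_{|\alpha|\le r}d_\alpha(a)x^\alpha v_\alpha,\qquad v_0-4e-\sum_{i=1}^kl_i(x_i-1).\tag{5.3}$$

The nonnegative polynomials $c_i$ are

$$e^2,\qquad(e-2)^2+1,\qquad e^4M(x_1,y_1),\tag{5.4}$$

and, for both signs and all $|\alpha|\le r$,

$$Ae^2+(v_\alpha\pm e)^2+K^2,\qquad Ae^2+(u\pm e)^2+K'^2.\tag{5.5}$$

In the next two lemmas, (5.1) refers to these data, with $a\in\mathbb R$ fixed.

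**Lemma 5.3** *If (5.1) has a solution $\xi$, then $a\in S$.*

**Proof** We have $\xi x_i=\xi y_i=0$. Let $\kappa$ be the restriction of $\xi e$ to $e=1$. The first two polynomials in (5.4) give $1-2\kappa\ge0$ and $2+2\kappa\ge0$. So $\kappa$ is a bounded polynomial, hence a constant. The third gives $(1-4\kappa)M\in\Sigma$. Neither $M$ nor $-M$ is SOS, so $\kappa=1/4$.

Let $U,V_\alpha,L_i\in\mathbb R[x,y,w,w']$ be the restrictions of $\xi u,\xi v_\alpha,\xi l_i$ to the subspace where $e=1$ and $u$, $l$ and all $v_\alpha$ vanish. Applying $\xi$ to (5.3) gives

$$U=\sum_{|\alpha|\le r+1}V_\alpha(y-x)^\alpha,\qquad\sum_{|\alpha|\le r}d_\alpha(a)x^\alpha V_\alpha=0,\qquad V_0=1+\sum_iL_i(x_i-1).\tag{5.6}$$

For $|\alpha|\le r$, the conditions from (5.5) give $|V_\alpha|\le(A+1)/4$ wherever $K=0$. So for each fixed real $(x,w)$ with $K=0$, the polynomial $V_\alpha$ is bounded in $(y,w')$, and hence independent of $(y,w')$. Likewise, $U$ is independent of $(x,w)$ wherever $K'=0$.

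For $x$ near the origin, put

$$R(x)=\sqrt{1-8|x|^2},\qquad\omega(x)=\Big(R,\ -\frac{1+R}{R^2}\Big).$$

Then $\rho(\omega(x))=R^2$. The substitution $w=\omega(x)$, $w'=\omega(y)$ therefore makes $K=K'=0$. It turns all terms of (5.6) into analytic functions of $(x,y)$ near the origin. By the previous paragraph, $U$ becomes a function $p(y)$, and each $V_\alpha$ with $|\alpha|\le r$ becomes a function $p_\alpha(x)$.

For fixed $x$, the first equation in (5.6) is a Taylor expansion of $p$ at $y=x$. Hence $p_\alpha=\partial^\alpha p/\alpha!$. Writing $p(y)=\sum_\nu\gamma_\nu y^\nu$, the second equation becomes

$$\sum_{\nu\in\mathbb N^k}\gamma_\nu\,D(a,\nu)\,x^\nu=0.$$

Suppose $a\notin S$. Then all $\gamma_\nu$ vanish, so $p_0=0$. The third equation now reads

$$0=1+\sum_iL_i\big(x,y,\omega(x),\omega(y)\big)\,(x_i-1).$$

Set $x=y=(t,\dots,t)$ and continue analytically from $t=0$ to $t=1$, along a path in $\mathbb C$ which avoids the two roots of $1-8kt^2$. At the endpoint we obtain $0=1$, a contradiction. $\square$

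**Lemma 5.4** *If $a\in S$, then (5.1) has a solution.*

**Proof** Choose $\nu\in\mathbb N^k$ with $D(a,\nu)=0$. Put $U=y^\nu$, and put $V_\alpha=\binom\nu\alpha x^{\nu-\alpha}$ for $|\alpha|\le r$, which is zero unless $\alpha\le\nu$. By Taylor's formula, there are $V_\alpha\in\mathbb R[x,y]$ for $|\alpha|=r+1$, and $L_i\in\mathbb R[x]$, such that (5.6) holds. The vector field

$$\xi_1=e\Big(\frac14\frac{\partial}{\partial e}+U\frac\partial{\partial u}+\sum_\alpha V_\alpha\frac\partial{\partial v_\alpha}+\sum_iL_i\frac\partial{\partial l_i}\Big)$$

annihilates every $b_j$. For the three polynomials $c$ in (5.4), the differences $c-\xi_1c$ are $e^2/2$, $((e-3)^2+1)/2$ and $0$. All are SOS.

To treat (5.5), let $\mathcal Q=\{\sigma-\psi K^2:\sigma,\psi\in\Sigma\}$. This set contains $\Sigma$ and is closed under addition and under multiplication by squares. The identity

$$2(1-4|x|^2)=(\rho+1-K+K^2)-K^2$$

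shows that $1-4x_i^2\in\mathcal Q$ for each $i$. By induction, using $1-g^2g'^2=(1-g^2)+g^2(1-g'^2)$, we get $1-(2x)^{2\mu}\in\mathcal Q$ for every $\mu\in\mathbb N^k$.

Let $|\alpha|\le r$. Since $\binom\nu\alpha\le2^{|\nu|}$, a nonzero $V_\alpha$ equals $(2x)^{\nu-\alpha}$ times a number in $[0,2^r]$. Hence $4^r-V_\alpha^2\in\mathcal Q$. For $c=Ae^2+(v_\alpha\pm e)^2+K^2$, direct expansion gives

$$c-\xi_1c=\Big(v_\alpha\pm e-e\big(V_\alpha\pm\tfrac14\big)\Big)^2+e^2\Big(2(4^r-V_\alpha^2)+\big(V_\alpha\mp\tfrac14\big)^2+\tfrac38\Big)+K^2\ \in\ \mathcal Q.$$

Adding the finitely many multipliers of $K^2$, we find a single $\psi\in\Sigma$ with $c-\xi_1c+\psi K^2\in\Sigma$ for all these $c$. The same argument with $y,U,K'$ gives $\psi'\in\Sigma$ with $c-\xi_1c+\psi'K'^2\in\Sigma$ for the two remaining polynomials in (5.5).

Let $\eta$ be the field of Lemma 5.2 and let $\eta'$ be its copy in $w'$. Then $\eta K=\eta'K'=1$. Put

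$$\xi=\xi_1-\tfrac12\psi K\,\eta-\tfrac12\psi'K'\,\eta'.$$

The two new terms annihilate the $b_j$ and the polynomials (5.4), which do not involve $w$ or $w'$. For $c$ in (5.5), they add $\psi K^2$ or $\psi'K'^2$, respectively, to $c-\xi_1c$. So $\xi$ satisfies (5.1). $\square$

**Proof of Theorem 1.2** Let $f_a$ be the polynomial which Proposition 5.1 assigns to these data. Its coefficients lie in $\mathbb Z[a]$. Its degree and its number of variables are bounded in terms of the absolute constants $k$ and $r$. By Lemmas 5.3 and 5.4, it has a gradient certificate exactly when $a\in S$. $\square$

### 5.3. Consequences

**Corollary 5.5** *For some fixed $n$ and $d$, no algorithm decides whether an integer polynomial in $n$ variables, of degree at most $d$ and with minimum $0$, has a gradient certificate. On this class, the finite values of $\delta(f)$ are not bounded by any computable function of the coefficients of $f$.*

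**Proof** Take $S$ recursively enumerable but not recursive, and let $a$ range over $\mathbb N$. This gives the first claim. A computable bound would yield an algorithm, since the condition $\delta(f)\le N$ is decidable. $\square$

**Example 5.6** Take $k=r=1$ and $D=a-\nu$. The three polynomials (5.3) are

$$u-v_0-v_1(y-x)-v_2(y-x)^2,\qquad av_0-xv_1,\qquad v_0-4e-l(x-1).$$

We obtain a family $f_a$ of nonnegative polynomials in 14 variables which has a gradient certificate exactly when $a\in\mathbb N$. The set $\mathbb N$ is not semialgebraic. So for $n=14$ and large $d$, no finite Boolean combination of polynomial inequalities in the coefficients of $f$ characterizes the existence of a certificate.

## 6. Constrained Optimization

Section 5 of [6] extends gradient certificates to problems with equality constraints. The gradient ideal is replaced by the KKT ideal $I_{kkt}$, which is the gradient ideal of the Lagrangian in the variables and the multipliers. Our examples carry over with data of low degree.

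**Corollary 6.1** *For some fixed numbers of variables and constraints, consider the problems with integer data which minimize a linear function subject to equations of degree at most two. Assume that the constraint gradients are everywhere linearly independent and that the minimum is $0$. It is undecidable whether the objective is SOS modulo $I_{kkt}$. When it is, the degree of the squares has no computable bound in terms of the data.*

**Proof** Compute $f=f_a(x)$ by a fixed sequence of arithmetic operations. This gives new variables $y_1,\dots,y_m$ and constraints

$$g_i=y_i-\pi_i(x,y_1,\dots,y_{i-1})=0,\qquad\deg\pi_i\le2,$$

with coefficients in $\mathbb Z[a]$, which force $y_m=f(x)$. Their gradients are independent because the system is triangular. Take $y_m$ as the objective, with Lagrangian $\Lambda=y_m+\sum\lambda_ig_i$.

The map $(x,y)\mapsto(x,g)$ is a polynomial automorphism. In the new coordinates, $y_m=f(x)+\sum g_i\,\theta_i(x,g)$ for some polynomials $\theta_i$. After the further automorphism $\lambda_i'=\lambda_i+\theta_i$, we have

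$$\Lambda=f(x)+\sum_i\lambda_i'\,g_i.$$

Gradient ideals are invariant under polynomial automorphisms. Hence

$$\mathbb R[x,y,\lambda]/I_{kkt}\ \simeq\ \mathbb R[x]/\mathcal I_{grad}(f),$$

and both $y_m$ and $\Lambda$ correspond to $f$. Now argue as in Corollary 5.5. $\square$

**Remark:** The polynomial $\Lambda$ is a cubic which is nonnegative at its real critical points, although it is not bounded below. So under the sign hypothesis of [6, Theorem 3.1], the existence of a certificate is undecidable already in degree three. In degree two the gradient ideal is always radical.

## 7. Conclusions

The two cases treated in [6] have certificates whose degree is bounded in terms of $n$ and $d$. In at most two variables, such a bound holds whenever a certificate exists. In three variables it fails, and the examples (4.1) with $\varepsilon=2^{-j}$ need degree exponential in the bit size of the input. In a large fixed number of variables, the existence of a certificate is undecidable. This holds although the supremum $f^*_{N,grad}$ reaches an attained minimum at an order which depends only on $n$ and $d$.

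Several questions remain. We have not tried to minimize the degree 24 in Theorem 4.1. We do not know whether the existence of a certificate is decidable in three variables. We also do not know whether the negative results hold for globally nonnegative quartics, or for polynomials whose set of minimizers is compact.
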